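# The Query Complexity of Approximately Symmetric Least Squares, up to Logarithms, for Every Group Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the Hessian $A^\top A$ of a linear inverse problem in $\mathbb R^n$ is within a known spectral factor $\chi$ of an unknown operator that commutes with a given compact group. For every orthogonal representation, we determine how many products with $A$ and $A^\top$ a randomized least-squares solver needs in the worst case, up to a power of $\log n$. The answer is an explicit formula in the multiplicities and dimensions of the irreducible components. It has regimes growing like $\chi^{1/3}$, $\chi^{2/5}$, $\chi^{1/2}$ and $\chi$. The upper bound holds in exact arithmetic, allows singular $A$ and compact convex constraints, and needs no symmetry of the image.

## 1 Introduction

We study the recovery of $x^\dagger\in\mathbb R^n$ from data $b=Ax^\dagger+w$ through the estimator

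$$x^\star\in\arg\min_{x\in\mathcal K} f(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\qquad H=A^\top A. \tag{1}$$

Call a product with $A$ or $A^\top$ a *query*. If $H$ has condition number $\kappa$, then $O(\min\{n,\sqrt\kappa\})$ queries halve the error. Without further structure this is optimal up to logarithms (Braverman et al., 2020; Dereziński et al., 2026; Wu and Fang, 2026).

Tang and Xu (2025) proposed group symmetry as a source of acceleration. Their Group-PGD method evaluates gradients at transformed iterates. Its error bound contracts linearly down to a floor, which is small when the transformations barely move $x^\dagger$. This raises two questions. How much acceleration is available if we insist on solving (1) itself? And which features of the group action decide the amount?

We answer both when the symmetry belongs to the operator and holds approximately. We assume

$$P\preceq H\preceq\chi P\quad\text{for some unknown }P\succeq0\text{ commuting with the group.} \tag{2}$$

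Let the distinct real irreducible components of $\mathbb R^n$ have dimensions $d_i$ and multiplicities $m_i$. Put

$$m=\max_i m_i,\qquad r=\max_i\frac{m_i}{d_i},\qquad \nu(\gamma)=\sum_i m_i\min\Big\{d_i,\Big\lfloor\frac{m_i}{\gamma}\Big\rfloor\Big\}.$$

We prove that the number of queries needed to halve the error is, up to a power of $\log n$,

$$\boxed{\;Q=\min\big\{n,\ \sqrt\kappa,\ r+\chi,\ m+\Phi\big\},\qquad \Phi=\inf_{\gamma\ge1}\Big(\sqrt{\gamma\chi}+\frac{\nu(\gamma)}{\gamma}\Big).\;} \tag{3}$$

For instance, take $\kappa=\infty$ and $\chi\le n^2$. Rotations of a polar grid with $m$ radii give $m+\min\{\sqrt{m\chi},(n\chi)^{1/3}\}$. Rotations of a three-dimensional ball at resolution $m$ give $m+m^{3/5}\chi^{2/5}$.

Exact symmetry has long been used to block-diagonalize linear systems (Allgower et al., 1992). Group averaging underlies the circulant preconditioner of Chan (1988) and the curvature estimates of Artemev et al. (2026). The ratio $r$ also appears in the identifiability theorems of Tachella et al. (2023). Structured matrices can be learned from products, either exactly (Halikias and Townsend, 2022) or in Frobenius norm (Amsel et al., 2025), but neither guarantee gives a fast solver under (2).

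The closest algorithmic work is that of Jambulapati et al. (2023). For diagonal $P$, they compute a near-optimal preconditioner at the cost of $\tilde O(\chi^{3/2})$ products. They also show that Jacobi scaling leads to $\tilde O(\chi)$ iterations, and they ask whether $\sqrt\chi$ is attainable. In our model, where the factor $A$ is accessible, diagonal $P$ is the case $m=1$ of (3). Doğan et al. (2025) treat block preconditioners through the geodesic convexity of unitarily invariant condition numbers. These papers do not give matching query bounds. Most of our work concerns large multiplicities, where $\sqrt\chi$ turns out to be unattainable in general.

## 2 Chasing a hidden metric: approximate symmetry as a resource

Let a compact group $G$ act continuously on $\mathbb R^n$ by orthogonal matrices $T_g$. An operator is *equivariant* if it commutes with every $T_g$. We call $A$ *$\chi$-symmetric* if (2) holds.

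The condition says that the transformed operators $AT_g$ are comparable. It implies $\|AT_gx\|^2\le\chi\|Ax\|^2$ for all $g$ and $x$. Conversely, if this inequality holds with constant $\omega$, averaging over $G$ gives (2) with $\chi=\omega^2$.

As an example, suppose $G$ permutes the rays of an ideal scanner $A_0$. Let $A=\operatorname{diag}(a)A_0$, with positive attenuation factors or detector gains $a_j$. Then (2) holds with $\chi=(\max a_j/\min a_j)^2$, however ill-conditioned $A_0$ is. Note that (2) forces $\ker A$ to be invariant. For equispaced sparse-view CT one should therefore use the rotations that permute the views. Limited-angle CT under all rotations is generally not covered.

For $1\le\chi<\infty$ and $1\le\kappa\le\infty$, let $\mathcal A(\chi,\kappa)$ consist of the $\chi$-symmetric matrices, with any number of rows, that satisfy $\kappa^{-1}I\preceq H\preceq I$. The last condition is dropped when $\kappa=\infty$.

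An algorithm knows $b$, $\mathcal K$, $\chi$, $\kappa$ and the decomposition of the representation. It does not know $P$. It may be adaptive and randomized, it works in exact arithmetic, and only queries are counted. We write $\Lambda=\log_2(2n)$, and $\tilde O$ hides a fixed power of $\Lambda$. The letters $c,C$ denote absolute constants.

Our solver first learns a matrix $R$ and a number $K$ such that

$$H\preceq R\preceq KH. \tag{4}$$

It then runs accelerated projected gradient descent in this metric, from $y_0=x_0\in\mathcal K$:

$$x_{k+1}\in\arg\min_{x\in\mathcal K}\ \langle\nabla f(y_k),x\rangle+\tfrac12\|x-y_k\|_R^2,\qquad y_{k+1}=x_{k+1}+\tfrac{\sqrt K-1}{\sqrt K+1}(x_{k+1}-x_k). \tag{5}$$

The difficulty in finding $R$ is that directions of small curvature are expensive to sample, because each sample requires linear solves. We take only polylogarithmically many such samples. They improve $R$ to within about a factor $\gamma$ of the best equivariant metric, except on a subspace of dimension about $\nu(\gamma)$. A correction of rank about $\nu(\gamma)/\gamma$ handles that subspace. This explains the two terms of $\Phi$.

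We use standard Gaussian concentration, Bernstein and net estimates (Vershynin, 2018), together with the following results.

**Lemma 2.1 (known tools).**

(a) (Lieb and Thirring, 1976.) For $X,Y\succeq0$ and an integer $p\ge1$, we have $\operatorname{tr}(XYX)^p\le\operatorname{tr}(X^{2p}Y^p)$.

(b) (Koltchinskii and Lounici, 2017.) Let $0\preceq\Sigma\preceq I$ and $u\ge1$. The empirical covariance of at least $C(\operatorname{tr}\Sigma+u)$ independent centered Gaussian vectors with covariance $\Sigma$ is within $1/2$ of $\Sigma$ in operator norm, with probability at least $1-e^{-u}$.

(c) (Tropp, 2012.) If a centered Gaussian $a\times a'$ matrix $z$ has $\|\mathbb Ezz^*\|,\|\mathbb Ez^*z\|\le v$, then $\Pr(\|z\|^2\ge uv)\le(a+a')e^{-u/2}$. The mean of $s$ independent centered Hermitian $a\times a$ matrices of norm at most $1$ has norm above $\eta$ with probability at most $2ae^{-s\eta^2/8}$.

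(d) (Beck, 2017, Theorem 10.42.) Suppose (4) holds, $\mathcal K$ is convex and $A\mathcal K$ is closed. Then (5) satisfies
$$f(x_k)-f(x^\star)\le2(1-K^{-1/2})^k\big(f(x_0)-f(x^\star)\big).$$

Parts (b) and (c) extend to complex Gaussians by separating real and imaginary parts. For (d), apply the cited theorem on $\mathbb R^n/\ker A$ with the norm $\|\cdot\|_R$. There $f$ is $1$-smooth and $1/K$-strongly convex, and $\|x_0-x^\star\|_R^2/(2K)\le f(x_0)-f(x^\star)$.

## 3 Main result

Fix any orthogonal representation of a compact group, and let $Q$ be given by (3).

**Theorem 3.1 (upper bound).** There is a randomized algorithm that, for every $A\in\mathcal A(\chi,\kappa)$, makes $\tilde O(Q)$ queries and with probability at least $0.99$ returns $R,K$ satisfying (4), with $\sqrt K=\tilde O(Q)$.

On that event, let $\mathcal K$ be convex with $A\mathcal K$ closed, let $x_0\in\mathcal K$, and let $0<\varepsilon<1$. Then for every $b$, iteration (5) reaches
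$$f(x)-f(x^\star)\le\varepsilon\big(f(x_0)-f(x^\star)\big) \tag{6}$$
within $\tilde O(Q)\log(2/\varepsilon)$ queries.

**Theorem 3.2 (lower bound).** Take $\mathcal K=\mathbb R^n$, $x_0=0$ and $\varepsilon=1/2$. Suppose a randomized algorithm achieves (6) with probability at least $2/3$ for every $A\in\mathcal A(\chi,\kappa)$ and every $b$. Then it makes at least $cQ$ queries in the worst case.

**Remark 1.** The symmetry introduces no error floor. If $x^\dagger\in\mathcal K$, then $\|A(x^\star-x^\dagger)\|\le\|w\|$, since $Ax^\star$ is the projection of $b$ onto $A\mathcal K$. Hence (6) gives
$$\|A(x-x^\dagger)\|\le\sqrt{2\varepsilon f(x_0)}+\|w\|.$$
Restricted strong convexity is needed only to convert this into a bound on $\|x-x^\dagger\|$.

**Remark 2.** If $P$ were known, $O(\sqrt\chi)$ queries would halve the error. Any excess of $Q$ over $\sqrt\chi$ is the cost of knowing only the group. A gradient costs two queries, so Theorem 3.2 covers every gradient method, including those that apply group transformations for free.

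### 3.1 The proof of Theorem 3.1

#### Reductions and notation

The terms $n$ and $\sqrt\kappa$ are attained by reading all of $A$ and by taking $R=I$, respectively. If $\chi>n^2$, the other two terms of (3) exceed $n$. So assume $\chi\le n^2$.

We work over $\mathbb C$. A complex query costs two real queries, and if a Hermitian $R$ satisfies (4), so does its real part. Under complexification, a component with parameters $(m_i,d_i)$ stays the same, splits into two with parameters $(m_i,d_i/2)$, or becomes one with parameters $(2m_i,d_i/2)$. The new quantities obey $m'\le2m$, $r'\le4r$ and $\nu'(2\gamma)\le2\nu(\gamma)$. It therefore suffices to prove the bound with the complex parameters, and we drop the primes.

By Schur's lemma the space is $V=\bigoplus_i\mathbb C^{m_i\times d_i}$, and the equivariant operators are the *left multipliers* $(x_i)\mapsto(X_ix_i)$. Let $\Pi$ be the linear map sending $yy^*$ to the left multiplier with blocks $y_iy_i^*/d_i$. This is the group average. It preserves order, fixes left multipliers, and satisfies
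$$\operatorname{tr}(X\,\Pi\Sigma)=\operatorname{tr}(X\Sigma)\quad\text{for every left multiplier }X.$$

A *column subspace* is a set $S=\{x:x_i=x_ie_i\text{ for all }i\}$, where the $e_i$ are orthogonal projections on $\mathbb C^{d_i}$. Its orthogonal projection $\pi_S$ commutes with all left multipliers. Both $S$ and $S^\perp$ have the same form as $V$, with smaller $d_i$, so each has its own averaging map. We write $[X]_S$ for the compression of $X$ to $S$.

Gaussian vectors in this subsection are centered and circularly symmetric. "With high probability" means with failure probability at most $(2n)^{-C}$, for a constant as large as we wish. The lemmas below are used $O(\Lambda^2)$ times, always with fresh randomness, so a union bound covers all uses. The algorithm is stopped if it exceeds its query budget.

#### Three lemmas

**Lemma 3.3 (averaging samples).** Let $y^1,\dots,y^s$ be independent Gaussian vectors in $V$ with covariance $\Sigma$. Put $\widehat\Sigma=\Pi(s^{-1}\sum_jy^jy^{j*})$. The following hold with high probability.

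(a) If $s\ge C(m+\Lambda)$, then $\frac12\Pi\Sigma\preceq\widehat\Sigma\preceq2\Pi\Sigma$.

(b) If $P\preceq\Sigma\preceq\chi P$ for a left multiplier $P\succeq0$, and $s\ge C(r\log(2\chi)+\Lambda)$, then $P/4\preceq\widehat\Sigma\preceq4\chi P$.

*Proof.* Fix a block $i$, and put $q(u)=u^*\widehat\Sigma_iu=(sd_i)^{-1}\sum_j\|u^*y_i^j\|^2$.

(a) Restrict to the range of $(\Pi\Sigma)_i$ and change variables to make this block the identity. For a unit vector $u$, the number $q(u)$ is a weighted sum of independent standard exponentials. The weights sum to $1$ and are at most $1/s$. So $|q(u)-1|\le1/4$ except with probability $2e^{-cs}$. A $1/4$-net of size $9^{2m_i}$ gives $\|\widehat\Sigma_i-I\|\le1/2$.

(b) Normalize $P_i$ in the same way. Now there are $sd_i$ exponentials, with weights between $1/(sd_i)$ and $\chi/(sd_i)$. So $1/2\le q(u)\le2\chi$ except with probability $2e^{-csd_i}$. Take a union bound over an $\eta$-net of size $(21\sqrt\chi)^{2m_i}$, where $\eta=1/(10\sqrt\chi)$. Since $\sqrt q$ is a seminorm, on the whole sphere it is at most $\sqrt{2\chi}/(1-\eta)\le2\sqrt\chi$. It is then at least $2^{-1/2}-2\eta\sqrt\chi\ge1/2$. ∎

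Part (a) takes about $m$ samples, which is too many for directions of small curvature. The next lemma uses far fewer. In exchange it discards a subspace and gives only a one-sided estimate. Its separation of rows and columns is in the spirit of the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991).

**Lemma 3.4 (peeling).** Let $\gamma\ge1$ and $\Gamma=C\gamma\Lambda^2$. From $\tilde O(1)$ Gaussian samples with covariance $\Sigma\succ0$, one can compute a column subspace $S'$ and a left multiplier $D\succ0$ such that, with high probability,
$$\operatorname{codim}S'\le16\nu(\gamma),\qquad \Pi(\pi_{S'}\Sigma\pi_{S'})\preceq D,\qquad \operatorname{tr}D\le\Gamma\operatorname{tr}\Sigma.$$

*Proof.* All blocks are processed in parallel from the same samples. Let $y$ be block $i$ of a sample. With $O(\Lambda)$ samples, find $t$ such that $\mathbb E\|y\|_F^2\le t\le4\mathbb E\|y\|_F^2$. Let $\ell\ge0$ be the least integer with $2^\ell\ge m_i/\gamma$, and set $v_k=2^{-k}t$.

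For $0\le k\le\ell$ we construct decreasing orthogonal projections $L_k$ on $\mathbb C^{m_i}$ and $L_k'$ on $\mathbb C^{d_i}$. They are chosen so that $z_k=L_kyL_k'$ satisfies
$$\|\mathbb Ez_kz_k^*\|\le v_k,\qquad\|\mathbb Ez_k^*z_k\|\le v_k. \tag{7}$$
Expectations here are over a fresh $y$, with the projections fixed. The identities work for $k=0$.

Given (7), $O(\Lambda^3)$ fresh samples estimate both matrices to within $v_k/8$ in norm. Indeed, by Lemma 2.1(c), truncating at $\|z_k\|^2\le C\Lambda v_k$ affects no sample with high probability. It also moves each mean by at most $v_k/16$. The second part of Lemma 2.1(c) then applies to the truncated samples.

Let $\Delta_k$ be the spectral projection of the first estimate for eigenvalues above $3v_k/8$. Put $L_{k+1}=L_k-\Delta_k$, and define $L_{k+1}'$ likewise from the second estimate. Then
$$\mathbb Ez_{k+1}z_{k+1}^*\preceq L_{k+1}(\mathbb Ez_kz_k^*)L_{k+1}\preceq\tfrac12v_kI.$$
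The same holds on the other side, which proves (7) for $k+1$.

On each removed subspace the true second moment is at least $v_k/4$, while its trace is at most $t$. So each removed subspace has dimension at most $4t/v_k=2^{k+2}$.

Define $S'$ by $e_i=L_\ell'$. If $m_i\le\gamma$, nothing has been removed. Otherwise the corank of $e_i$ is at most $4\cdot2^\ell\le16\lfloor m_i/\gamma\rfloor$, and it is also at most $d_i$. This proves the codimension bound.

Put $\Delta_\ell=L_\ell$, so that $\sum_{k\le\ell}\Delta_k=I$. Let $\sigma=\mathbb E\,yL_\ell'y^*$. Since $L_\ell'\preceq L_k'$ and $\Delta_k\preceq L_k$, (7) gives $\Delta_k\sigma\Delta_k\preceq v_k\Delta_k$. By Cauchy–Schwarz,
$$\sigma\preceq(\ell+1)\sum_{k\le\ell}\Delta_k\sigma\Delta_k\preceq(\ell+1)\sum_{k\le\ell}v_k\Delta_k=:\bar D_i.$$
The rank bounds and $v_\ell m_i\le\gamma t$ give $\operatorname{tr}\bar D_i\le(\ell+1)(4\ell+\gamma)t$. Take $D$ with blocks $\bar D_i/d_i$ and sum over $i$. ∎

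A one-sided estimate is enough to separate large curvature from small curvature. We use the measurement of Fuchs and Caves (1995), built from the upper bound $D$ in place of the unknown operator.

**Lemma 3.5 (separation).** Let $\alpha,D\succ0$ be left multipliers, and let $\xi>0$. One can compute an orthogonal projection $E$, itself a left multiplier, such that $\operatorname{tr}((I-E)\alpha)\le\xi^2\operatorname{tr}D$ and
$$\operatorname{tr}(E\sigma)^2\le\xi^{-2}\operatorname{tr}(Y^{-1}\alpha)\operatorname{tr}(Y\sigma)\qquad\text{whenever }0\preceq\sigma\preceq D,\ Y\succ0.$$

*Proof.* Put $B=\alpha^{1/2}D\alpha^{1/2}$ and $X=\alpha^{1/2}B^{-1/2}\alpha^{1/2}$. Let $E$ be the spectral projection of $X$ for eigenvalues above $\xi$. Since $XDX=\alpha$ and $X(I-E)X\preceq\xi^2I$, the first bound holds.

Put $B'=\alpha^{1/2}\sigma\alpha^{1/2}\preceq B$. The square root is operator monotone, so $B'^{1/4}B^{-1/2}B'^{1/4}\preceq I$. Writing $\|\cdot\|_*$ for the nuclear norm, we get
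$$\xi\operatorname{tr}(E\sigma)\le\operatorname{tr}(B^{-1/2}B')\le\operatorname{tr}B'^{1/2}=\|\alpha^{1/2}\sigma^{1/2}\|_*\le\|\alpha^{1/2}Y^{-1/2}\|_F\|Y^{1/2}\sigma^{1/2}\|_F.\qquad∎$$

#### The term $r+\chi$

Applying $A^*$ to a standard Gaussian vector gives a sample with covariance $H$. By Lemma 3.3(b), $\tilde O(r+1)$ queries yield a left multiplier $J_0$ with
$$H\preceq4\chi J_0\preceq16\chi^2H.$$
Taking $R=4\chi J_0$ attains the term $r+\chi$.

For the last term, restrict to the range of $J_0$, which equals that of $H$, and replace $A$ by $AJ_0^{-1/2}$. This preserves (2) and does not increase the multiplicities. We may thus assume
$$(4\chi)^{-1}I\preceq H\preceq4\chi I. \tag{8}$$

#### The term $m+\Phi$: the algorithm

Fix $\gamma\ge1$. Let $p$ be the least even integer with $p\ge\Lambda$, so that $n^{1/p}\le2$. For $\tau>0$ put
$$H_\tau=H+\tau I,\qquad P_\tau=P+\tau I,\qquad A_\tau x=(Ax,\sqrt\tau x).$$
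Then $P_\tau\preceq H_\tau\preceq\chi P_\tau$.

The algorithm maintains $\tau$, a column subspace $S$, and an invertible left multiplier $Z$ on $S$. Define
$$M=Z^*[H_\tau]_SZ,\qquad N=Z^{-1}[H_\tau^{-1}]_SZ^{-*},\qquad\Psi=\|M\|_p\|N\|_p,$$
where $\|\cdot\|_p$ is the Schatten norm. When $S=V$, the potential $\Psi$ is a condition number of the kind studied by Doğan et al. (2025). We decrease $\tau$ gradually, as in the homotopy method of Jambulapati et al. (2023). The invariant is
$$\Psi\le2^{14}\Gamma\chi. \tag{9}$$

Start with $\tau=4\chi$, $S=V$ and $Z=I$. By (8), $\Psi\le2n^{2/p}\le8$. Each round has four steps. If $S$ becomes zero, omit everything involving $S$ and set $\Psi=0$.

**Step 1: sample large curvature.** Apply Lemma 3.3(a) on $S$ to samples $M^{p/2}z$, with $z$ standard Gaussian. This costs $\tilde O(m)$ queries and gives a left multiplier $\alpha$ with
$$\tfrac12\Pi_S(M^p)\preceq\alpha\preceq2\Pi_S(M^p).$$
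The number $a=(2\operatorname{tr}\alpha)^{1/p}$ satisfies $\|M\|_p\le a\le2\|M\|_p$. Put $R_S=aZ^{-*}Z^{-1}$, extended by zero outside $S$. Then
$$[H_\tau]_S\preceq R_S\ \text{ on }S,\qquad R_S\preceq2\Psi H_\tau\ \text{ on }V. \tag{10}$$
The second inequality holds because $\|Z^{-1}\pi_SH_\tau^{-1/2}\|^2=\|N\|$.

**Step 2: assemble a metric.** Let $F=S^\perp$. Apply Lemma 3.3(a) on $F$ to samples $\pi_FA_\tau^*z$. This gives $J$ within a factor $2$ of $\Pi_F[H_\tau]_F$. Extend $J$ and $J^{-1}$ by zero. Since $\pi_F$ commutes with $P_\tau$,
$$J\preceq2\chi\,\pi_FP_\tau\pi_F\preceq2\chi H_\tau. \tag{11}$$

The operator $\Sigma=A_\tau J^{-1}A_\tau^*$ has trace $\operatorname{tr}(J^{-1}\Pi_F[H_\tau]_F)\le2\dim F$. A trace bound limits the number of large eigenvalues, as exploited by Spielman and Woo (2009). We remove them with a randomized range finder (Halko et al., 2011).

Draw $O(\dim F/\gamma+\Lambda)$ samples $A_\tau J^{-1/2}z$. Let $\Sigma'$ be their empirical covariance and $\mathcal Y$ their span. Lemma 2.1(b), applied after multiplication by $(\Sigma+\gamma I)^{-1/2}$, gives $\Sigma\preceq2\Sigma'+\gamma I$. Hence
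$$\|(I-\pi_{\mathcal Y})A_\tau J^{-1/2}\|^2\le\gamma. \tag{12}$$

With $\dim\mathcal Y$ further queries, form
$$R=A_\tau^*\pi_{\mathcal Y}A_\tau+2\gamma J+2R_S.$$
For $x=x_F+x_S$ we have
$$\|A_\tau x\|^2\le\|\pi_{\mathcal Y}A_\tau x\|^2+2\|(I-\pi_{\mathcal Y})A_\tau x_F\|^2+2\|A_\tau x_S\|^2.$$
Together with (9)–(12), this gives
$$H_\tau\preceq R\preceq(1+4\gamma\chi+4\Psi)H_\tau\preceq K_1H_\tau,\qquad K_1=2^{17}\Gamma\chi. \tag{13}$$
If $\tau\le1/(4\chi)$, stop and return $R$. By (8), it satisfies (4) with $K=2K_1$.

**Step 3: sample small curvature.** Chebyshev approximation gives a polynomial $q$ of degree $O(\sqrt{K_1}\log(2p))$ with $e^{-1/(10p)}\le xq(x)\le1$ on $[1/K_1,1]$. By (13), the Hermitian operator
$$\tilde N=Z^{-1}\big[q(R^{-1}H_\tau)R^{-1}\big]_SZ^{-*}$$
satisfies $e^{-1/(10p)}N\preceq\tilde N\preceq N$. Apply Lemma 3.4 on $S$ to samples $\tilde N^{p/2}z$. This costs $\tilde O(\sqrt{\gamma\chi})$ queries. It gives $S'\subseteq S$ and $D$ such that
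$$\sigma:=\Pi_S(\pi_{S'}\tilde N^p\pi_{S'})\preceq D,\qquad\operatorname{tr}D\le\Gamma\operatorname{tr}\tilde N^p.$$

**Step 4: update.** Compute $E$ from Lemma 3.5 with $\xi^2=\operatorname{tr}\alpha/(16\operatorname{tr}D)$. Put $\Theta=2^{-E/(2p)}$. Replace $(\tau,S,Z)$ by
$$\big(e^{-1/(10p)}\tau,\ S',\ (Z\Theta)|_{S'}\big).$$

#### The invariant is preserved

Use primes for the updated quantities. The first bound of Lemma 3.5 gives
$$\operatorname{tr}((I-E)M^p)\le2\operatorname{tr}((I-E)\alpha)\le\tfrac18\operatorname{tr}\alpha\le\tfrac14\operatorname{tr}M^p.$$
Since $M'\preceq[\Theta M\Theta]_{S'}$ and $\Theta^{2p}=I-E/2$, Lemma 2.1(a) yields
$$\operatorname{tr}M'^p\le\operatorname{tr}\big((I-E/2)M^p\big)\le\tfrac58\operatorname{tr}M^p. \tag{14}$$

Next, $H_{\tau'}^{-1}\preceq e^{1/(10p)}H_\tau^{-1}$, so $N'\preceq e^{1/(5p)}[\Theta^{-1}\tilde N\Theta^{-1}]_{S'}$. Apply Lemma 2.1(a) to the positive semidefinite operator $\pi_{S'}\Theta^{-1}$, whose $2p$-th power is $\pi_{S'}(I+E)$. This gives
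$$\operatorname{tr}N'^p\le e^{1/5}(1+\beta)\operatorname{tr}N^p,\qquad\beta:=\frac{\operatorname{tr}(E\sigma)}{\operatorname{tr}\tilde N^p}\le1. \tag{15}$$

To bound $\beta$ we use the hidden operator. The left multiplier $Y=Z^*[P_\tau]_SZ$ satisfies $M\preceq\chi Y$ and $\tilde N\preceq Y^{-1}$, because $P_\tau$ commutes with $\pi_S$. Hölder's inequality gives $\operatorname{tr}X^{p-1}\le2\operatorname{tr}X^p/\|X\|_p$ for $X\succ0$. Therefore
$$\operatorname{tr}(Y^{-1}\alpha)\le2\operatorname{tr}(Y^{-1}M^p)\le2\chi\operatorname{tr}M^{p-1}\le\frac{4\chi\operatorname{tr}M^p}{\|M\|_p},$$
$$\operatorname{tr}(Y\sigma)\le\operatorname{tr}(Y\tilde N^p)\le\operatorname{tr}\tilde N^{p-1}\le\frac{2\operatorname{tr}\tilde N^p}{\|\tilde N\|_p}.$$
Also $\xi^2\ge\operatorname{tr}M^p/(32\Gamma\operatorname{tr}\tilde N^p)$. The second bound of Lemma 3.5 now gives
$$\beta^2\le\frac{256\,\Gamma\chi}{\|M\|_p\|\tilde N\|_p}\le\frac{512\,\Gamma\chi}{\Psi}.$$

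By (14) and (15), $(\Psi'/\Psi)^p\le\frac58e^{1/5}(1+\beta)$. This is always less than $2$. If $\Psi\ge2^{13}\Gamma\chi$, then $\beta\le1/4$ and it is less than $1$. So (9) is preserved.

There are $O(p\log(4\chi))=O(\Lambda^2)$ rounds. Each enlarges $F$ by at most $16\nu(\gamma)$ dimensions. The total number of queries is therefore
$$\tilde O\big(m+\sqrt{\gamma\chi}+\nu(\gamma)/\gamma\big),$$
and $\sqrt K=\tilde O(\sqrt{\gamma\chi})$. Choose $\gamma$ to attain $\Phi$ within a factor $2$, undo the change of variables, and apply Lemma 2.1(d). ∎

### 3.2 The proof of Theorem 3.2

We return to real spaces, with fresh notation. We first build a hard problem with no symmetry and then embed it in the given representation. The conditioning argument in the next lemma follows Braverman et al. (2020), in the two-sided form of Wu and Fang (2026). We combine it with a comparison between Gaussian matrices of different heights.

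**Lemma 3.6.** There are constants $C_0\ge1$ and $c_0>0$ with the following property. For integers $t\ge C_0$ and $h\ge1$, put $N=th$ and $\kappa_0=C_0t^2$. There are a random matrix $B$ with $N$ columns and a fixed matrix $\bar b$ with $h$ columns such that:

(a) With probability at least $0.95$, the matrix $W=B^\top B$ satisfies $\kappa_0^{-1}I\preceq W\preceq I$ and $\operatorname{tr}W^{-1}\le\kappa_0h$.

(b) Let $\varphi(Y)=\|BY-\bar b\|_F^2$. Any algorithm making at most $c_0N$ vector products with $B$ or $B^\top$ has probability at most $0.1$ of returning $Y$ with
$$\varphi(Y)-\min\varphi\le\tfrac12(\varphi(0)-\min\varphi).$$

*Proof.* Let $X$ be a standard Gaussian $(N-4h)\times N$ matrix. Let $E$ consist of the first $h$ columns of $I_N$, and let $\mu^2=h^2/(100N)$. Set
$$B=\frac1{4\sqrt N}\begin{bmatrix}X\\ \sqrt h\,E^\top\\ \mu I\end{bmatrix},\qquad \bar b=\frac1{4\sqrt N}\begin{bmatrix}0\\ \sqrt h\,I_h\\0\end{bmatrix}.$$
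We use the inverse Wishart identity $\mathbb E\operatorname{tr}(ZZ^\top)^{-1}=a/(a'-a-1)$, valid for a standard Gaussian $a\times a'$ matrix $Z$ with $a'\ge a+2$.

(a) With probability at least $1-e^{-N/2}$ we have $\|X\|\le3\sqrt N$, and then $W\preceq I$. Always $W\succeq I/(1600t^2)$. Moreover,
$$\operatorname{tr}W^{-1}\le16N\big(\operatorname{tr}(XX^\top)^{-1}+4h/\mu^2\big).$$
The right side has expectation at most $16N(t/3+400t)$. Markov's inequality proves (a).

(b) *What a successful output must satisfy.* We have
$$16N\varphi(Y)=\|XY\|_F^2+h\|E^\top Y-I\|_F^2+\mu^2\|Y\|_F^2,$$
which equals $h^2$ at $Y=0$. Split $X=[X_1,X_2]$ after column $h$, and let $Y_0$ stack $I_h$ above $-X_2^\dagger X_1$. Then $XY_0=0$ and $E^\top Y_0=I$. Also
$$\mathbb E\|Y_0\|_F^2=h+\frac{h(N-4h)}{3h-1}\le\frac N2.$$
So $16N\min\varphi\le h^2/2$ with probability at least $0.99$. On that event, a successful output satisfies
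$$\|XY\|_F\le h,\qquad\|E^\top Y-I\|_F^2\le3h/4. \tag{16}$$

*A taller matrix rarely admits such an output.* Let $X^+$ be standard Gaussian with $N+(L-1)h$ rows and $N$ columns, where $L=2^{14}$. Project its first $h$ columns onto the orthogonal complement of its other columns. This gives a standard Gaussian $Lh\times h$ matrix $Z$, and $\|X^+Y\|_F\ge\|ZE^\top Y\|_F$ for all $Y$.

If some $Y$ satisfies (16) with $X^+$ in place of $X$, then
$$\|Z\|_*\le\|ZE^\top Y\|_*+\|Z(I-E^\top Y)\|_*\le h^{3/2}+\tfrac12\sqrt{3h}\,\|Z\|_F.$$
Thus $g(Z):=h^{-1/2}\|Z\|_*-\frac{\sqrt3}2\|Z\|_F\le h$. The function $g$ is $2$-Lipschitz. Gordon's bound $\mathbb E\sigma_{\min}(Z)\ge\sqrt{Lh}-\sqrt h$ gives $\mathbb Eg(Z)\ge(127-64\sqrt3)h\ge15h$. By Gaussian concentration, such a $Y$ exists with probability at most $e^{-24h^2}$.

*The algorithm can barely distinguish the two heights.* A product with $B$ or $B^\top$ needs one product with $X$ or $X^\top$, so let the algorithm query $X$ directly. Fix its random seed, and let it finish by querying the columns of its output. It then makes $q\le c_0N+h$ queries, and its transcript determines whether (16) holds. We may assume that the queries on each side are orthonormal.

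Let $\mathcal V$ be the span of the vectors submitted to $X$ so far, and $\mathcal U$ the span of those submitted to $X^\top$. Let $\mathcal L$ be spanned by $\mathcal U$ and the answers from $X$. Given the past, the block of $X$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is standard Gaussian. This follows by induction, since each query reveals one row or column of that block in a basis determined by the past. The next answer therefore has the following conditional law.

- For a query to $X^\top$, it is a known vector in $\mathcal V$ plus a standard Gaussian in $\mathcal V^\perp$.
- For a query to $X$, it is a known vector in $\mathcal U$, plus a standard Gaussian in $\mathcal L\cap\mathcal U^\perp$, plus an independent uniformly oriented vector in $\mathcal L^\perp$. The squared length of the last vector is chi-square with $k=N-4h-\dim\mathcal L\ge N/2$ degrees of freedom.

Now answer the same algorithm using $X^+$. Maintain a linear isometry $\iota$ from $\mathcal L$ into the codomain of $X^+$.

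For a query $u$ to $X^\top$, extend $\iota$ to $u$ by a fixed rule and answer $(X^+)^\top\iota u$. For a query $v$ to $X$, split $X^+v$ into its component in $\iota\mathcal L$ and a remainder. Answer with the preimage of that component, plus a uniformly oriented vector in $\mathcal L^\perp$ as long as the remainder. Then extend $\iota$ so that it maps this answer to $X^+v$.

Since $\iota$ preserves inner products, the known parts of the answers are the same functions of the transcript as before. The conditional laws therefore change in one respect only: $k$ becomes $k+\delta$, where $\delta=(L+3)h$. With $\psi$ the digamma function, the relative entropy of the original chi-square law with respect to the new one is
$$\int_0^{\delta/2}\big(\psi(k/2+s)-\psi(k/2)\big)\,ds\le\frac{\delta^2}{8}\psi'(k/2)\le\frac{\delta^2}{k}.$$
By the chain rule, the two transcripts have relative entropy at most $2q\delta^2/N$. This is at most $h^2$ when $c_0$ is small and $C_0$ is large.

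The simulation preserves the lengths of the answers from $X^+$. So (16) has probability at most $e^{-24h^2}$ under it. By data processing, its true probability is at most $(h^2+\log2)/(24h^2)<0.08$. Adding the earlier $0.01$ proves (b). ∎

#### Four embeddings

Write $\mathbb R^n=\bigoplus_i\mathbb R^{m_i}\otimes\mathbb R^{d_i}$, with $G$ acting on the second factors. All real left multipliers are equivariant.

Each construction below gives $A\in\mathcal A(\chi,\kappa)$ with probability at least $0.9$, and a query to $A$ costs $h$ products with $B$ or $B^\top$. We take $b$ to be $\bar b$, padded with zeros. Then $2f$ is the sum of $\varphi$ and a nonnegative quadratic form in the remaining variables. A solver as in Theorem 3.2 would thus halve the error of $\varphi$ with probability at least $0.6$. By Lemma 3.6(b), it must make more than $c_0t$ queries.

Assume throughout that $t\ge C_0$ and $\kappa\ge\kappa_0$. In checking membership, we condition on a matrix $B$ satisfying Lemma 3.6(a).

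**(i) Suppose $t\le n$ and $\chi\ge\kappa_0$.** Take $h=1$, $A=B\oplus I$ and $P=I/\kappa_0$.

**(ii) Suppose $t\le r$.** Choose $i$ with $td_i\le m_i$, and take $h=d_i$. Let $A$ act as $B\otimes I$ on $\mathbb R^{th}\otimes\mathbb R^{d_i}$, and as the identity on the complement. Its Hessian is exactly equivariant.

**(iii) Suppose $t\le m$ and $\chi\ge\sqrt{\kappa_0}$.** Take $h=1$ and a component with $m_i\ge t$. Let $A$ act as $B$ on $\mathbb R^t\otimes e_1$, and as $\kappa_0^{-1/4}I$ on the complement. Define $P=\kappa_0^{-1/2}W^{1/2}\otimes I$ on $\mathbb R^t\otimes\mathbb R^{d_i}$, and $P=\kappa_0^{-1/2}I$ elsewhere. The blocks of $P^{-1}H$ are $\sqrt{\kappa_0}\,W^{1/2}$, $W^{-1/2}$ and $I$. All have spectrum in $[1,\sqrt{\kappa_0}]$.

**(iv) Suppose $1\le\gamma\le t$, $\gamma t\le\nu(\gamma)$ and $\chi\ge C_1t^2/\gamma$.** Here $C_1\ge C_0$ is a large constant. This embedding makes the same hard problem more symmetric than in (i), by a factor of order $\gamma$.

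Take $h=1$ and $\delta_i=\min\{d_i,\lfloor m_i/\gamma\rfloor\}$. The subspace $V'=\bigoplus_i\mathbb R^{m_i}\otimes\mathbb R^{\delta_i}$ has dimension $\nu=\nu(\gamma)$. Let $U:\mathbb R^t\to V'$ be a uniformly random isometry, independent of $B$. Define
$$Ax=\big(BU^\top x,\ \gamma^{-1/2}(I-UU^\top)x\big),\qquad H=UWU^\top+\gamma^{-1}(I-UU^\top).$$
The spectrum of $H$ lies in $[1/\kappa_0,1]$. It remains to construct $P$.

Let $(\lambda_j,w_j)$ be orthonormal eigenpairs of $W$. Put $u_j=Uw_j$ and $p_j=1/(\kappa_0\lambda_j)$, so that $\sum_jp_j\le1$. Let $E_j$ be the left multiplier whose $i$-th block projects onto the column space of the $i$-th block of $u_j$. It is an equivariant projection with $E_ju_j=u_j$. It preserves $V'$, and its rank there is at most $\sum_i\delta_i^2\le\nu/\gamma$. Set
$$\Xi=I+\gamma\sum_jp_jE_j,\qquad P=\frac{\gamma}{2\kappa_0}\,\Xi^{-1}.$$
Since $u_ju_j^\top\preceq E_j$ and $\gamma^2\le\kappa_0$,
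$$H^{-1}\preceq\kappa_0\sum_jp_jE_j+\gamma I\preceq\frac{2\kappa_0}{\gamma}\,\Xi.$$
Thus $P\preceq H$.

For the other direction, let $U_j$ be the restriction of $U$ to $w_j^\perp$. Using $W\preceq I$ and $\|\Xi\|\le1+\gamma$, we get
$$\|\Xi^{1/2}H\Xi^{1/2}\|\le\|W^{1/2}U^\top\Xi UW^{1/2}\|+2\le3+\gamma\sum_jp_j\big(\lambda_j+\|E_jU_j\|^2\big). \tag{17}$$
The terms $\lambda_j$ contribute $\gamma t/\kappa_0\le1$.

Given $u_j$, the projection $E_j$ is fixed, and $U_j$ is a uniformly random isometry into $V'\cap u_j^\perp$. For fixed unit vectors $y,z$, the variable $\langle y,U_jz\rangle$ is sub-Gaussian with variance proxy $C/\nu$. Taking $1/4$-nets in $E_jV'$ and in $w_j^\perp$ gives
$$\mathbb E\|E_jU_j\|^2\le C\,\frac{\nu/\gamma+t}{\nu}\le\frac{2C}{\gamma}.$$
So the right side of (17) has bounded expectation. By Markov's inequality, it is at most a constant $C'$ with probability at least $0.95$. Then $H\preceq(2C'\kappa_0/\gamma)P\preceq\chi P$, provided $C_1\ge2C'C_0$.

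#### The embeddings cover every case

At least one query is always necessary, since for $b\ne0$ no output succeeds for both $A=I$ and $A=-I$. This proves the theorem when $Q$ is bounded by a constant.

Otherwise put $t=\lfloor Q/(4C_1)\rfloor\ge C_0$. Then $t\le n$ and $\kappa_0\le Q^2\le\kappa$.

1. If $r\ge Q/2$, use (ii). If not, then $\chi\ge Q/2\ge C_1t\ge\sqrt{\kappa_0}$.
2. If now $m\ge Q/2$, use (iii). If not, then $\Phi\ge Q/2$.
3. If now $\chi\ge C_1t^2$, use (i).
4. In the remaining case put $\gamma=C_1t^2/\chi\in(1,t]$. Then $\sqrt{\gamma\chi}=\sqrt{C_1}\,t\le Q/4$. Since $\Phi\ge Q/2$, we must have $\nu(\gamma)/\gamma\ge Q/4\ge t$. So (iv) applies.

In every case more than $c_0t\ge cQ$ queries are needed. ∎

## 4 Worked examples

We evaluate (3) for several imaging geometries; no numerical experiments are reported. The table assumes $\kappa=\infty$ and $1\le\chi\le n^2$, and omits constant factors. For finite $\kappa$, take the minimum with $\sqrt\kappa$.

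| Action | Components | $Q$ |
|---|---|---|
| Translations of a periodic image | $m_i=1$, $d_i\le2$ | $\sqrt\chi$ |
| Rotations of a polar grid with $m$ radii, with or without periodic axial shifts | $m_i=m$, $d_i\le2$ | $m+\min\{\sqrt{m\chi},(n\chi)^{1/3}\}$ |
| $SO(3)$ on $m$ shells, harmonics of degree below $m$ | $m_\ell=m$, $d_\ell=2\ell+1$ | $m+m^{3/5}\chi^{2/5}$ |
| $SO(3)$ on band-limited functions on itself | $m_\ell=d_\ell=2\ell+1\le m$ | $\min\{\chi,\ m^{3/5}\chi^{2/5}\}$ |

In the first two rows, $n/2\le\nu(\gamma)\le n$ for $\gamma\le m$, and $\nu(\gamma)=0$ for $\gamma>m$. One either balances $\sqrt{\gamma\chi}$ against $n/\gamma$, or takes $\gamma$ just above $m$. In the last two rows, $\nu(\gamma)$ has order $m^3/\gamma$ for $\gamma\le m/2$. Balancing $\sqrt{\gamma\chi}$ against $m^3/\gamma^2$ gives the exponent $2/5$.

For a polar CT grid with $\sqrt n$ radii and $\sqrt n$ angles, the complexity is $\sqrt n+(n\chi)^{1/3}$ up to logarithms. Exact rotational symmetry thus reduces the worst case from $n$ queries to about $\sqrt n$. The whole gain survives distortions as large as $\chi=\sqrt n$, and a polynomial gain remains until $\chi$ approaches $n^2$.

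## 5 Conclusion

Under the approximate symmetry condition (2), formula (3) gives the worst-case query complexity of least squares for every orthogonal representation of a compact group, up to logarithms. Symmetry helps precisely when $\min\{r+\chi,m+\Phi\}$ is substantially smaller than $\min\{n,\sqrt\kappa\}$. The gain comes without changing the estimator.

The bounds count forward and adjoint products only. Projections in the metric $R$ may cost more arithmetic than Euclidean ones, and we have not optimized the constants or logarithms. The upper bound applies $A^\top$ to arbitrary vectors, so it does not settle the model in which only gradients are available. We also leave open the case where (2) holds only on a descent cone, which is the natural assumption for irregular undersampling.

## References

- E. Allgower, K. Böhmer, K. Georg and R. Miranda. Exploiting symmetry in boundary element methods. *SIAM J. Numer. Anal.*, 1992.
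- N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.
- A. Artemev, R. Xia, B. Boyd, Y. Yu, F. Dangel, G. Hennequin and A. Bernacchia. Exploiting weight-space symmetries for approximating curvature. arXiv:2606.00442, 2026.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- T. Chan. An optimal circulant preconditioner for Toeplitz systems. *SIAM J. Sci. Stat. Comput.*, 1988.
- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. L. Doğan, A. Ergür and E. Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618, 2025.
- C. Fuchs and C. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 1995.
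- D. Halikias and A. Townsend. Structured matrix recovery from matrix-vector products. arXiv:2212.09841, 2022.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- E. Lieb and W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, 1976.
- F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.
- D. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.
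- J. Tachella, D. Chen and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR*, 2023.
- J. Tang and G. Xu. Group symmetry enables faster optimization in inverse problems. arXiv:2505.13223, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
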